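# Strategic Argumentation is NP-Complete: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dialogue game over Defeasible Logic, a player has to decide whether some of her private rules, once added to the common theory, prove her thesis. Governatori, Olivieri, Scannapieco, Rotolo and Cristani showed that this problem is NP-complete for the standard logic, with ambiguity blocking and team defeat. We give a short, self-contained proof of their theorem, for both players and every turn. In our reduction the candidate moves are exactly the truth assignments of a CNF formula, and one application of the proof condition for the thesis says that every clause is satisfied.

## 1 Introduction and Motivation

A party to a dispute does not always gain by saying all she knows. A defendant who discloses where she spent the evening may answer one accusation and, with the same words, supply the premise of another. Governatori et al. (2013) formalised the choice of what to disclose as the *Strategic Argumentation Problem*. They proved it NP-complete, although inference in the underlying Defeasible Logic is tractable.

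We show that the hardness can be read off the definition of defeasible provability. A thesis is provable only if, for *every* rule against it, *some* premise of that rule is rejected or *some* stronger rule applies. This is already a conjunction of disjunctions. We therefore write one opposing rule for each clause of a formula. The negative literals of the clause give the premises of the rule, and the positive literals give the rules that override it. The only result we import is the NP-completeness of CNF satisfiability (Cook 1971; Karp 1972).

Section 2 shows the idea on an example, and Section 3 compares it with earlier proofs. Sections 4 and 5 recall the logic and the game. Section 6 proves the theorem.

## 2 A Gentle Introduction to the Problem

A proponent wants to prove $l$. Her private rules are $\Rightarrow x$, $\Rightarrow y$ and $\Rightarrow z$. The common rules are

$$
\begin{array}{lll}
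t_x: x\Rightarrow l, & t_y: y\Rightarrow l, & t_z: z\Rightarrow l,\\
s_1: {}\Rightarrow\neg l, & s_2: z\Rightarrow\neg l, & s_3: x,z\Rightarrow\neg l,
\end{array}
$$

with priorities $t_z>s_1$, $t_x>s_2$ and $t_y>s_2$.

To answer $s_1$ she must disclose $z$. To answer $s_2$ she must withhold $z$, or disclose $x$ or $y$. To answer $s_3$ she must withhold $x$ or $z$. Her successful moves are thus the models of

$$z\wedge(\neg z\vee x\vee y)\wedge(\neg x\vee\neg z),$$

where "true" means "disclosed". The only one is to disclose $y$ and $z$. Section 6 runs this example backwards, from the formula to the rules.

## 3 Related Work

The problem and the theorem are due to Governatori et al. (2013). Their proof starts from the NP-complete Restoring Sociality Problem of Governatori and Rotolo (2008), which is posed in a modal logic of beliefs, intentions and obligations. They translate that logic into Defeasible Logic and verify the translation by induction on derivations.

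The simplest earlier proof known to us is a direct reduction from 3-SAT. We recall it from Governatori et al. (2014) and the survey by Governatori, Maher and Olivieri (2021). The following outline is from memory and may differ from those texts in detail. The proponent holds both $\Rightarrow x$ and $\Rightarrow\neg x$ for every variable $x$. Each clause gets a new atom $c_j$, with a rule $a\Rightarrow c_j$ for each of its literals $a$. A last rule $c_1,\dots,c_m\Rightarrow l$ collects the clauses. One turns a model into a move and follows the derivation through the three layers. Conversely, one traces a proof of $l$ back through the layers, checks that the proved literals are consistent, and extends them to an assignment.

Our proof removes three parts of that argument.

* **The variable gadget.** There is one private rule per variable and nothing opposes it. No contradictory or partial assignment can arise.
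* **The clause layer and the collecting rule.** The quantifiers in the proof condition for the thesis evaluate the whole formula.
* **The two separate directions.** Sets of private rules correspond one-to-one to assignments, and correctness is a single equivalence.

The same instance also meets the entry conditions of both players at all turns, whereas the common rules outlined above do not prove $\neg l$, as a later turn requires. In exchange, we use the superiority relation, which that encoding leaves empty.

Treating clauses as attackers of a target is a standard idea in abstract argumentation, going back to Dimopoulos and Torres (1996). There it is combined with pairs of mutually attacking literals, as in the recent reduction of Sadowski and Chudziak (2027). The reading of defeasible provability as a contest between teams of rules is explained by Antoniou et al. (2001). Maher (2016; 2020) classifies the corresponding strategic problems for abstract argumentation.

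## 4 Logic

We use Defeasible Logic (Antoniou et al. 2001) as presented by Governatori et al. (2013). A *literal* is an atom or a negated atom, and ${\sim}q$ is the complement of $q$.

**Definition 1 (Theory).** A *rule* has a unique label, a finite set of literals as *premises*, and a literal $q$ as *head*; it is then a rule *for* $q$. It is strict ($\rightarrow$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$). A *theory* $D=(F,R,>)$ consists of a finite set $F$ of literals (facts), a finite set $R$ of rules, and an acyclic superiority relation $>$ on rules.

**Definition 2 (Proofs).** A *proof* is a finite sequence of lines $\pm\Delta q$ and $\pm\partial q$. At a given line, a rule is *applicable* if $+\partial a$ occurs earlier for each premise $a$. It is *discarded* if $-\partial a$ occurs earlier for some premise $a$. A rule $s$ for ${\sim}q$ is *beaten* if $t>s$ for some applicable rule $t$ for $q$. Each line must meet its condition:

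* $+\Delta q$: either $q\in F$, or some strict rule for $q$ has $+\Delta a$ earlier for each premise $a$.
* $-\Delta q$: $q\notin F$, and each strict rule for $q$ has $-\Delta a$ earlier for some premise $a$.
* $+\partial q$: either $+\Delta q$ occurs earlier, or all of the following hold:
  1. $-\Delta{\sim}q$ occurs earlier;
  2. some strict or defeasible rule for $q$ is applicable;
  3. each rule for ${\sim}q$ is discarded or beaten.
* $-\partial q$: $-\Delta q$ occurs earlier, and one of the following holds:
  1. $+\Delta{\sim}q$ occurs earlier;
  2. each strict or defeasible rule for $q$ is discarded;
  3. for some applicable rule $s$ for ${\sim}q$, each rule $t>s$ for $q$ is discarded.

We write $D\vdash c$ if $c$ is a line of some proof in $D$.

The conditions ask only for the presence of earlier lines, never for their absence. This has two standard consequences.

**Observation 1.** *The relation $D\vdash c$ is decidable in polynomial time.*

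Indeed, if $k$ atoms occur in $D$ and $c$, there are $8k$ possible lines over these atoms, and their conditions mention no other lines. Keep appending a new such line whose condition holds, until none is left. The result is a proof. By induction along any other proof, it contains every provable line over these atoms. (Maher (2001) gives a linear-time algorithm, which we do not need.)

Second, proofs can be concatenated. Hence a line is provable exactly when its condition holds with "occurs earlier" read as "is provable". From now on, *applicable*, *discarded* and *beaten* have this reading. Without facts and strict rules, every $-\Delta q$ is provable and no $+\Delta q$ is, so Definition 2 becomes the following.

**Observation 2.** *Suppose $D$ has no facts and only defeasible rules.*

$(+)$ *$D\vdash+\partial q$ iff (a) some rule for $q$ is applicable, and (b) each rule for ${\sim}q$ is discarded or beaten.*

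$(-)$ *$D\vdash-\partial q$ iff each rule for $q$ is discarded, or there is an applicable rule $s$ for ${\sim}q$ such that each rule $t>s$ for $q$ is discarded.*

## 5 Dialogue Games

A game is played on a theory $D=(F,R_{\mathsf{Com}}\cup R_{\mathsf{Pr}}\cup R_{\mathsf{Op}},>)$ with a *critical literal* $l$. The facts, the superiority relation and the rules $R_{\mathsf{Com}}$ are common knowledge. The rules $R_{\mathsf{Pr}}$ are private to the Proponent, whose *goal* is $l$. The rules $R_{\mathsf{Op}}$ are private to the Opponent, whose goal is ${\sim}l$.

The theory $D$ is required to be *coherent* (it never proves both $+\partial q$ and $-\partial q$) and *consistent* (it never proves both $+\partial q$ and $+\partial{\sim}q$).

The initial common theory is $T^0=(F,R_{\mathsf{Com}},>)$. The Opponent moves first if $T^0\vdash+\partial l$, and the Proponent otherwise. Then they alternate. At turn $i$ the mover, with goal $g$, transfers some of her private rules to $T^{i-1}$. The resulting common theory $T^i$ must prove $+\partial g$. If she cannot achieve this, she passes and loses.

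### 5.1 Strategic Argumentation Problem

**Instance for turn $i$:** A position with critical literal $l$, common theory $T^{i-1}$, and a mover with goal $g\in\{l,{\sim}l\}$ and her remaining private rules. The *entry condition* is $T^0\vdash-\partial g$ for the Proponent at turn 1, and $T^{i-1}\vdash+\partial{\sim}g$ in all other cases.

**Question:** Does adding some subset of the mover's private rules to $T^{i-1}$ give a theory that proves $+\partial g$?

## 6 Reduction

Let $\varphi$ be a CNF formula over a set $V$ of variables, with clauses regarded as sets of literals. We identify an assignment with the set $S\subseteq V$ of its true variables. We assume that $\varphi$ has a unit clause $\{z\}$ with $z\in V$. Adding such a clause on a new variable does not affect satisfiability, so the satisfiability problem remains NP-hard.

**Definition 3.** Let $l$ be an atom outside $V$, and let $g\in\{l,\neg l\}$ be the mover's goal. The *argumentation counterpart* of $\varphi$ has no facts and the following rules:

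$$
\begin{array}{lll}
p_x: & {}\Rightarrow x & \text{for } x\in V \text{ (private to the mover)},\\
t_x: & x\Rightarrow g & \text{for } x\in V \text{ (common)},\\
s_C: & \{x\in V\mid \neg x\in C\}\Rightarrow{\sim}g & \text{for each clause } C \text{ (common)}.
\end{array}
$$

Its superiority relation consists of the pairs $t_x>s_C$ with $x\in C$.

For $S\subseteq V$, let $T_S$ be the common theory after the rules $p_x$ with $x\in S$ are added. Thus $T_\emptyset$ is the theory before the move, and $T_V$ is the whole theory.

**Theorem 4.** *For every $S\subseteq V$, $T_S\vdash+\partial g$ iff $S$ satisfies $\varphi$.*

*Proof.* Let $x\in V$. There is no rule for $\neg x$, and the only possible rule for $x$ is $p_x$, which has no premises. By Observation 2,

$$T_S\vdash+\partial x \iff x\in S,\qquad T_S\vdash-\partial x\iff x\notin S. \tag{1}$$

So $s_C$ is discarded iff $S$ makes a negative literal of $C$ true, and $s_C$ is beaten iff $S$ makes a positive literal of $C$ true. Condition (b) for $g$ therefore says exactly that $S$ satisfies $\varphi$. It implies condition (a), because then $z\in S$ and $t_z$ is applicable. ∎

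It remains to check the side conditions of the game.

**Theorem 5.** *For either player, the argumentation counterpart of $\varphi$ is coherent and consistent, and $T_\emptyset$ meets the entry condition of every turn.*

*Proof.* The relation $>$ is acyclic, as it only leads from rules $t_x$ to rules $s_C$.

By (1), in $T_V$ every rule is applicable and none is discarded. The right-hand sides of $(+)$ and $(-)$ are then negations of each other, so $T_V$ is coherent. Only $g$ and ${\sim}g$ are complementary heads, and $T_V\nvdash+\partial{\sim}g$ because no rule is superior to $t_z$. So $T_V$ is consistent.

In $T_\emptyset$ every $t_x$ is discarded, while $s_{\{z\}}$ has no premises. Hence $T_\emptyset\vdash-\partial g$ and $T_\emptyset\vdash+\partial{\sim}g$. ∎

**Theorem 6.** *The Strategic Argumentation Problem is NP-complete, for either player and every turn. Hardness holds even without facts, strict rules and defeaters.*

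*Proof.* For membership, guess the subset and apply Observation 1. For hardness, the counterpart of $\varphi$ has two rules per variable, one rule per clause, and one premise or priority per literal occurrence, so it is built in polynomial time. It is an instance by Theorem 5. By Theorem 4, the mover has a successful move iff $\varphi$ is satisfiable. ∎

### 6.1 Discussion

The proof of the theorem is complete, and the following remarks are not needed for it.

**Positions reached by play.** Since $T_\emptyset$ proves $+\partial{\sim}g$ but not $+\partial g$, it is an initial position in which our mover starts. For a fixed turn $i\ge2$, one might also demand a legal history leading to the position. Hardness persists.

Put $u_{i-1}=s_{\{z\}}$. Add defeasible rules $u_0,\dots,u_{i-2}$ without premises, such that $u_j$ and $u_{j+1}$ have complementary heads and $u_{j+1}>u_j$. Initially only $u_0$ is common. At each turn $j$ with $1\le j\le i-2$, the player whose goal is the head of $u_j$ plays it. At turn $i-1$, our mover's adversary plays all the $t_x$ and $s_C$. Each of these rules starts out private to the player who plays it.

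The initial theory proves the head of $u_0$ and rejects its complement, so the correct player starts. After turn $j\le i-1$, each rule opposing $u_j$ is either a discarded $t_x$ or some $u_h$ with $h<j$, which is beaten by $u_{h+1}$. So all these moves are legal. At turn $i$, the new rules for ${\sim}g$ are beaten, and the new rules for $g$ beat no $s_C$. The relation $>$ is still acyclic, and Theorem 4, coherence and consistency follow as before.

**A lighter burden for the Opponent.** Suppose the Opponent only has to obtain $-\partial l$ from a position that proves $+\partial l$. This problem is also NP-complete. Membership follows from Observation 1.

For hardness, use Definition 3 with a new atom as $g$, give the rules $p_x$ to the Opponent, and add the common rules $\Rightarrow l$ and $g\Rightarrow\neg l$. By Observation 2, $+\partial l$ is provable iff $-\partial g$ is, $-\partial l$ is provable iff $+\partial g$ is, and $+\partial\neg l$ is never provable. Thus the initial theory proves $+\partial l$, the whole theory stays coherent and consistent, and the successful moves are again the models of $\varphi$.

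The discussion in Governatori et al. (2013) calls this version coNP-complete. By the above, that can hold only if NP = coNP. Our classification agrees with that of Maher (2020) for abstract argumentation under grounded semantics.

**Depth of the construction.** Our arguments chain at most two rules. One is not enough, unless P = NP. If no rule has premises, the provability of $+\partial g$ survives adding a rule for $g$ or deleting a rule for ${\sim}g$, and other rules are irrelevant. It then suffices to test the single move that plays all private rules for $g$.

**Other variants of the logic.** The reduction uses team defeat, since different rules for $g$ may beat different attackers. This is the logic for which Governatori et al. (2013) state and prove their theorem. They also remark that the result extends to other variants, and we make no claim about those.

## 7 Summary

We reduced satisfiability to the Strategic Argumentation Problem of standard Defeasible Logic by making each variable a statement that may be disclosed, and each clause a rule against the thesis. Withholding a variable discards the rules of the clauses where it occurs negatively. Disclosing it beats the rules of the clauses where it occurs positively. A move succeeds exactly when it satisfies the formula, and NP-completeness follows for both players.
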